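# Iterated Belief Base Revision: A Classification of Relevant Priority Graph Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority graphs are prioritised belief bases, and a transformation of these graphs is *relevant* when it implements an operator on preference models. Souza, Moreira and Vieira proposed sufficient conditions for a relevant transformation to satisfy postulates of iterated revision. We classify all relevant transformations of finite graphs over at least two propositional symbols: for each input formula, they are exactly those described by a finite table of comparison rules. This gives necessary and sufficient conditions for the Darwiche–Pearl postulates, Recalcitrance, Independence and Faithfulness. For each contingent input, exactly five policies satisfy the four Darwiche–Pearl postulates. Four of them add at most one node. The fifth can require $2^m$ nodes after $3m+2$ revisions by literals over $m+1$ symbols. For infinitely many symbols, we also determine from any table whether one change costs a constant number of additional nodes, more than that but linearly many, or exponentially many.

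## Introduction

The AGM theory (Alchourrón, Gärdenfors and Makinson 1985) constrains a single change of a deductively closed set of beliefs. Two later developments relax this setting. Belief base change (Hansson 1992) operates on the formulas that an agent holds explicitly. Iterated revision (Darwiche and Pearl 1997) constrains how her plausibility order passes from one change to the next.

Priority graphs (Liu 2011) connect the two, since they are ordered sets of formulas that induce an order on worlds. Souza, Moreira and Vieira (2019) proposed sufficient conditions for a graph transformation to satisfy six postulates of iterated revision. They also proved that natural revision cannot be implemented by such a transformation. Souza and Moreira (2019) then showed, for finitely many symbols, that a transformation is relevant exactly when it preserves equivalence of graphs relative to every formula. These results do not list the operators that can be implemented, nor those among them that satisfy the postulates.

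This work answers both questions for finite graphs over at least two symbols.

- Relevant transformations are exactly those that follow a finite table at each input (Theorem 7). No uniformity or computability is assumed.
- Each of the six postulates, and also Faithfulness, is equivalent to a condition on the entries of the table (Theorem 8).
- At a contingent input, exactly fifteen policies satisfy the first two Darwiche–Pearl postulates, and exactly five satisfy all four (Theorem 10).
- With infinitely many symbols, the worst-case size of a smallest revised graph falls into one of three classes, which can be read from the table (Theorem 18).

We first recall priority graphs, and then classify their transformations and characterise the postulates. Next we build transformations from tables. Section **Negative Results** contains the impossibility results and lower bounds. We close with related work and some conclusions.

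## Background

Let $P$ be a finite or countably infinite set of at least two propositional symbols, and let $V=2^P$ be the set of valuations. For a preorder $\le$, we write $<$ for its strict part and $\sim$ for its equivalence. The classes of $\sim$ are called *clusters*.

**Definition 1** (Liu 2011). A *P-graph* $G=\langle\Phi,\prec\rangle$ is a finite set of propositional formulas, its *nodes*, with a strict partial order. Its size is $|G|=|\Phi|$. We put $x\le_G y$ iff for every $\xi\in\Phi$ true at $y$ and false at $x$, some $\psi\prec\xi$ is true at $x$ and false at $y$. Two graphs are *equivalent* if they give the same relation on $V$.

A *preference model* $M=\langle W,\le,v\rangle$ consists of a set of worlds, a preorder with well-founded strict part, and a valuation. It is *induced* by $G$ if $\le$ coincides with $\le_G$ on $W$. A *dynamic operator* $\star$ sends a model $M$ and a formula $\varphi$ to a model $\star(M,\varphi)$ with the same worlds and valuation.

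**Definition 2** (Souza, Moreira and Vieira 2019). A *transformation* $\dagger$ sends a graph $G$ and a formula $\varphi$ to a graph $\dagger(G,\varphi)$. It is *relevant* if there is a dynamic operator $\star$ such that $\dagger(G,\varphi)$ induces $\star(M,\varphi)$ whenever $G$ induces $M$.

This definition does not constrain $\star$ on models induced by no graph. Accordingly, as in the proofs of those authors, postulates are evaluated on induced models.

We use two operations of Andréka, Ryan and Schobbens (2002). The graph $G\parallel H$ is the disjoint union of $G$ and $H$. In $G;H$, every node of $G$ additionally precedes every node of $H$. Repeated nodes are kept apart by taking syntactic variants, and a formula is identified with its one-node graph. A subgraph is *initial* if it is closed under predecessors.

Call a node a *witness against* $x\le_G y$ if it is true at $y$, false at $x$, and $x,y$ agree on all its predecessors. The following properties are essentially standard.

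**Fact 3.**

1. $x\le_G y$ iff there is no witness against it.
2. $\le_G$ is a preorder, and $x\sim_G y$ iff $x,y$ agree on all nodes.
3. If $I$ is initial in $G$, then $x\le_G y$ implies $x\le_I y$.
4. $\le_{G\parallel H}$ is the intersection of $\le_G$ and $\le_H$. Also, $x\le_{G;H}y$ iff $x<_G y$, or $x\sim_G y$ and $x\le_H y$. Negating every node of $G$ reverses $\le_G$.
5. A preorder on $V$ with $c<\infty$ clusters, each defined by a formula, is induced by a graph of size $c$. Every preorder on a finite set of valuations is the restriction of some $\le_G$.

*Proof.* A witness violates Definition 1. Conversely, if the definition fails at $\xi$, take a minimal node on which $x,y$ disagree among $\xi$ and its predecessors. This node is a witness, which proves (1).

It follows that $\le_G$ is the intersection of the lexicographic preorders given by the linear extensions of $\prec$. Indeed, a first disagreement favouring $y$ is a witness, and any witness can be listed right after its predecessors. This gives (2). Items (3) and (4) follow from (1) and (2).

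For (5), take one node defining $\{x:x\le z\}$ for a representative $z$ of each cluster, with no priorities. For the last claim, partition $V$ by formulas so that each part contains exactly one of the given valuations, and order the parts accordingly. ∎

## Priority Changes and the Postulates They Satisfy

In a preorder, a pair $(x,y)$ has one of four *states*:

- $\mathsf b$ (better) if $x<y$;
- $\mathsf w$ (worse) if $y<x$;
- $\mathsf e$ (equivalent) if $x\sim y$;
- $\mathsf u$ (unrelated) otherwise.

A *label* is a set of states. We write labels as words, so $\mathsf{be}=\{\mathsf b,\mathsf e\}$, and $\mathsf{all}$ is the full label.

**Definition 4.** The *composition* $s\circ t$ is the set of states that $(x,z)$ can have in a preorder on three distinct points, when $(x,y)$ has state $s$ and $(y,z)$ has state $t$. It extends to labels by taking unions.

This is the point algebra of partially ordered time (see Broxvall and Jonsson 2003):

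$$
\begin{array}{c|cccc}
\circ&\mathsf e&\mathsf b&\mathsf w&\mathsf u\\\hline
\mathsf e&\mathsf e&\mathsf b&\mathsf w&\mathsf u\\
\mathsf b&\mathsf b&\mathsf b&\mathsf{all}&\mathsf{bu}\\
\mathsf w&\mathsf w&\mathsf{all}&\mathsf w&\mathsf{wu}\\
\mathsf u&\mathsf u&\mathsf{bu}&\mathsf{wu}&\mathsf{all}
\end{array}
$$

Composition is commutative, associative and monotone, with identity $\mathsf e$.

A graph that induces a model also induces its two-world submodels. A relevant transformation must therefore treat each pair separately.

**Proposition 5.** Let $\dagger$ be relevant and fix $\varphi$. For all distinct $x,y\in V$ there is a unique label $L(x,y)$ such that, for every $G$,

$$x\le_{\dagger(G,\varphi)}y\quad\text{iff}\quad\text{the state of }(x,y)\text{ under }\le_G\text{ is in }L(x,y).$$

Moreover, for distinct $x,y,z$,

$$L(x,y)\circ L(y,z)\subseteq L(x,z).\tag{1}$$

*Proof.* Let $\star$ be as in Definition 2, and let $M_s$ be the model on $\{x,y\}$ in which $(x,y)$ has state $s$. Put $s\in L(x,y)$ iff $x\le y$ in $\star(M_s,\varphi)$. Any $G$ that gives the pair state $s$ induces $M_s$, so $\dagger(G,\varphi)$ induces $\star(M_s,\varphi)$. This proves the equivalence. Every state is realised by Fact 3(5), so the label is unique.

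Now let $s\in L(x,y)$, $t\in L(y,z)$ and $r\in s\circ t$. By Fact 3(5), some graph induces a model on $\{x,y,z\}$ with these three states. In the changed model $x\le y\le z$. Hence $x\le z$, and $r\in L(x,z)$. ∎

We will use the following consequence of (1).

> **Substitution.** If $\mathsf e$ belongs to both $L(x,x')$ and $L(x',x)$, then $L(x,y)=L(x',y)$ and $L(y,x)=L(y,x')$ for all $y\notin\{x,x'\}$.

For infinite $P$ there are uncountably many pairs. Their labels nevertheless have a finite description.

**Definition 6.** A *table* $T$ consists of consistent, mutually exclusive and jointly exhaustive formulas $\theta_1,\dots,\theta_k$, its *cells*, and of labels $S_{ij}$ such that:

- $\mathsf e\in S_{ii}$ for every $i$;
- $S_{ij}\circ S_{jl}\subseteq S_{il}$ whenever there are three distinct valuations satisfying $\theta_i,\theta_j,\theta_l$ respectively.

For a graph $G$, the relation $T[G]$ holds from $x\vDash\theta_i$ to $y\vDash\theta_j$ iff the state of $(x,y)$ under $\le_G$ is in $S_{ij}$. A transformation *follows $T$ at $\varphi$* if $\le_{\dagger(G,\varphi)}$ equals $T[G]$ for every $G$.

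If $P$ is infinite, then every cell has infinitely many valuations, so the second condition applies to all $i,j,l$.

**Theorem 7.** A transformation is relevant iff it follows some table at each $\varphi$. Every assignment of tables to formulas is followed by some transformation, and a table with $k$ cells needs at most $k2^{|G|}$ nodes.

If $P$ is infinite, the cells can be taken to be the clusters of $\dagger(\emptyset,\varphi)$, where $\emptyset$ is the empty graph.

*Proof.* Let $\dagger$ be relevant. If $P$ is finite, take one cell for each valuation, with diagonal labels $\mathsf e$ and the other labels given by Proposition 5.

If $P$ is infinite, take the clusters of $\dagger(\emptyset,\varphi)$. By Fact 3(2), they are finitely many and are defined by Boolean combinations of nodes. Every pair has state $\mathsf e$ under the empty graph. Hence substitution applies to any two distinct valuations in one cell.

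Let $(x,y)$ and $(x',y')$ be pairs of distinct valuations with $x,x'\vDash\theta_i$ and $y,y'\vDash\theta_j$. Choose distinct $x''\vDash\theta_i$ and $y''\vDash\theta_j$ outside $\{x,y,x',y'\}$. Then

$$L(x,y)=L(x'',y)=L(x'',y'')=L(x',y'')=L(x',y').$$

Call this common label $S_{ij}$. We have $\mathsf e\in S_{ii}$, and (1) gives the other condition of Definition 6.

Conversely, suppose $\dagger$ follows a table at each input. On an induced model, define $\star$ by applying the table to the states and valuations of pairs of worlds. The result is induced by $\dagger(G,\varphi)$ for every $G$ inducing the model. It has finitely many clusters, so it is a preference model. Leave all other models unchanged. This shows that $\dagger$ is relevant.

Finally, let $T$ be any table. The first condition of Definition 6 makes $T[G]$ reflexive. The second gives transitivity on distinct triples, and the remaining triples are trivial. Valuations that share a cell and agree on the nodes of $G$ are equivalent in $T[G]$. Thus $T[G]$ has at most $k2^{|G|}$ clusters, each definable, and Fact 3(5) supplies a graph. ∎

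We turn to the postulates, writing $\le'$ for the order after the change by $\varphi$. The first four are due to Darwiche and Pearl (1997). Recalcitrance is from Nayak, Pagnucco and Peppas (2003), and Independence is from Jin and Thielscher (2007) and Booth and Meyer (2006).

- **(DP-1)** If $x,y\vDash\varphi$, then $x\le' y$ iff $x\le y$.
- **(DP-2)** If $x,y\nvDash\varphi$, then $x\le' y$ iff $x\le y$.
- **(DP-3)** If $x\vDash\varphi$, $y\nvDash\varphi$ and $x<y$, then $x<'y$.
- **(DP-4)** If $x\vDash\varphi$, $y\nvDash\varphi$ and $x\le y$, then $x\le'y$.
- **(Rec)** If $x\vDash\varphi$ and $y\nvDash\varphi$, then $x<'y$.
- **(Ind)** If $x\vDash\varphi$, $y\nvDash\varphi$ and $x\le y$, then $x<'y$.
- **(Faith)** If $[\![\varphi]\!]\ne\emptyset$, then $\mathrm{Min}_{\le'}W=\mathrm{Min}_{\le}[\![\varphi]\!]$.

Since $L(x,y)=S_{ij}$ for distinct $x\vDash\theta_i$ and $y\vDash\theta_j$, each condition below concerns finitely many entries of a table.

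**Theorem 8.** A relevant transformation satisfies a postulate at $\varphi$ if and only if the corresponding condition holds for all distinct valuations $x,y$ of the indicated kind.

| Postulate | Valuations | Condition |
|---|---|---|
| DP-1 | $x,y\vDash\varphi$ | $L(x,y)=\mathsf{be}$ |
| DP-2 | $x,y\nvDash\varphi$ | $L(x,y)=\mathsf{be}$ |
| DP-3 | $x\vDash\varphi,\ y\nvDash\varphi$ | $\mathsf b\in L(x,y)$ and $\mathsf w\notin L(y,x)$ |
| DP-4 | $x\vDash\varphi,\ y\nvDash\varphi$ | $\mathsf{be}\subseteq L(x,y)$ |
| Rec | $x\vDash\varphi,\ y\nvDash\varphi$ | $L(x,y)=\mathsf{all}$ and $L(y,x)=\emptyset$ |
| Ind | $x\vDash\varphi,\ y\nvDash\varphi$ | $\mathsf{be}\subseteq L(x,y)$ and $L(y,x)\subseteq\mathsf{bu}$ |

It satisfies Faith at $\varphi$ iff it satisfies Rec at $\varphi$ and, for all distinct $x,y\vDash\varphi$, the labels $L(x,y)$ and $L(y,x)$ are equal, contain $\mathsf b$ and omit $\mathsf w$.

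*Proof.* Worlds with the same valuation are equivalent before and after the change, so they violate none of the first six postulates. For distinct valuations, every state occurs in an induced model, and Proposition 5 gives the outcome. Reversing a pair exchanges $\mathsf b$ and $\mathsf w$ and fixes the other states.

Thus DP-1 and DP-2 say that $x\le'y$ holds in precisely the states $\mathsf b,\mathsf e$, and DP-4 says that it holds in at least these states. Also, $x<'y$ holds in state $s$ iff $s\in L(x,y)$ and the reverse of $s$ is outside $L(y,x)$. Requiring this for $s=\mathsf b$, for all $s$, and for $s\in\mathsf{be}$ gives the rows for DP-3, Rec and Ind respectively.

Faith on two-world models implies Rec. It also implies that $x<'y$ iff $x<y$ whenever $x,y\vDash\varphi$. Conversely, these two properties imply Faith: if there is a $\varphi$-world, Rec gives $\mathrm{Min}_{\le'}W=\mathrm{Min}_{\le'}[\![\varphi]\!]$, and minimality depends only on the strict order.

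Finally, preserving the strict order on a pair means that both its labels contain $\mathsf b$, both omit $\mathsf w$, and they agree on $\mathsf e$ and on $\mathsf u$. ∎

The conditions of Souza, Moreira and Vieira are not necessary, even up to equivalence of graphs. For example, $G\mapsto\neg\varphi;G$ satisfies DP-1, while their condition for DP-1 allows only nodes equivalent to $\varphi$ in $\dagger(\emptyset,\varphi)$. Their conditions also quantify over all graphs, which can now be avoided.

**Corollary 9.** Let $P$ be infinite and $\dagger$ relevant. Let $q,r$ be distinct symbols occurring in neither $\varphi$ nor $\dagger(\emptyset,\varphi)$.

1. The two graphs $\dagger(\emptyset,\varphi)$ and $\dagger(q\parallel r,\varphi)$ determine every $\dagger(G,\varphi)$ up to equivalence.
2. Each of DP-1 to DP-4, Rec and Ind holds at $\varphi$ iff it holds on the single model on $V$ induced by $q\parallel r$.

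*Proof.* The first graph determines the cells. By changing only the values of $q,r$, we can give a pair any of the four states under $q\parallel r$, without affecting its cells or the truth of $\varphi$. Every label, and every violation of one of these postulates, is therefore visible in that model. ∎

## Deriving P-Graph Transformations from Tables

We can now list the Darwiche–Pearl policies. If $\varphi$ is valid or inconsistent, DP-1 and DP-2 leave the order unchanged. For contingent $\varphi$, let $T(A,B)$ have cells $\varphi,\neg\varphi$ and diagonal labels $\mathsf{be}$. Its label from $\varphi$ to $\neg\varphi$ is $A$, and its label in the other direction is $B$.

**Theorem 10.** Let $\varphi$ be contingent. A relevant transformation satisfies DP-1 and DP-2 at $\varphi$ iff it follows one of the fifteen tables $T(A,B)$ in which

$$A,B\in\{\emptyset,\mathsf b,\mathsf{be},\mathsf{bu},\mathsf{beu},\mathsf{all}\}$$

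and either one of $A,B$ is empty or both belong to $\{\mathsf b,\mathsf{be}\}$. It satisfies DP-1 to DP-4 at $\varphi$ iff it follows one of the following five.

| $A$ | $B$ | Policy | Resulting graph, up to equivalence |
|---|---|---|---|
| $\mathsf{be}$ | $\mathsf{be}$ | null change | $G$ |
| $\mathsf{be}$ | $\mathsf b$ | refinement | $G;\varphi$ |
| $\mathsf{be}$ | $\emptyset$ | suggestion | $G\parallel\varphi$ |
| $\mathsf{all}$ | $\emptyset$ | lexicographic revision | $\varphi;G$ |
| $\mathsf{beu}$ | $\emptyset$ | unopposed promotion | given by Theorem 7 |

All of the five except null change satisfy Ind. Only lexicographic revision satisfies Rec or Faith.

*Proof.* By Theorem 8, DP-1 and DP-2 say that pairs on the same side of $\varphi$ have label $\mathsf{be}$. By substitution, the labels across the two sides are then constants $A$ and $B$. At least one side has two valuations, and composition is commutative. Hence the table conditions are exactly

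$$\mathsf{be}\circ A\subseteq A,\qquad \mathsf{be}\circ B\subseteq B,\qquad A\circ B\subseteq\mathsf{be}.$$

The first says that a nonempty $A$ contains $\mathsf b$, and that $A=\mathsf{all}$ if it contains $\mathsf w$. This leaves the six listed labels, and the same holds for $B$.

If either label is empty, the third condition holds, which gives eleven pairs. Otherwise both contain $\mathsf b$, and the third condition holds iff neither contains $\mathsf u$ or $\mathsf w$. This gives four more pairs. The fifteen policies exist by Theorem 7 and are different by Proposition 5.

DP-4 requires $\mathsf{be}\subseteq A$, leaving the five rows. All of them satisfy the condition for DP-3. Fact 3(4) verifies the four displayed graphs, and Theorem 8 gives the last assertions. ∎

Refinement and suggestion appear in Papini (2001) and van Benthem and Liu (2007). Unopposed promotion makes a $\varphi$-world strictly better than a $\neg\varphi$-world unless the latter was strictly better. In that case the two become unrelated.

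Theorem 7 produces graphs of exponential size. We next identify tables for which much smaller graphs exist.

**Definition 11.** A table is *tame* if all its labels belong to

$$\{\emptyset,\mathsf b,\mathsf e,\mathsf w,\mathsf{be},\mathsf{we},\mathsf{all}\}.$$

A label is *live* if it is neither $\emptyset$ nor $\mathsf{all}$. Draw a *forward arc* $i\to j$ when $S_{ij}\neq\emptyset$, and also a *backward arc* $j\to i$ when $S_{ij}$ is live. Both arcs *carry* $S_{ij}$. The strongly connected components are called *blocks*.

A table is *layered* if it is tame, no label equals $\mathsf e$, and no block contains both an arc carrying $\mathsf{all}$ and an arc carrying a live label.

**Proposition 12.** Let $P$ be infinite and $T$ tame, with $k$ cells. Then $T[G]$ is induced by a graph of size at most $2k(|G|+3)$.

*Proof.* Suppose first that all labels lie in the chain $\emptyset\subset\mathsf b\subset\mathsf{be}\subset\mathsf{all}$. Fix $i$, and say that the valuations in $\theta_j$ have *type* $S_{ij}$. Let $\tau_X$ be the disjunction of the cells of type $X$. Obtain $G_i$ by conjoining every node of $G$ with $\tau_{\mathsf b}\vee\tau_{\mathsf{be}}$, and put

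$$H_i=\tau_\emptyset\,;\,\neg\tau_{\mathsf{all}}\,;\,G_i\,;\,\tau_{\mathsf b}.$$

Let $x$ have type $X$ and $y$ type $Y$. By Fact 3(4), $x\le_{H_i}y$ iff their state under $G$ lies in the following label $R(X,Y)$:

$$
\begin{array}{c|cccc}
X\backslash Y&\emptyset&\mathsf b&\mathsf{be}&\mathsf{all}\\\hline
\emptyset&\mathsf{all}&\mathsf{all}&\mathsf{all}&\mathsf{all}\\
\mathsf b&\emptyset&\mathsf{be}&\mathsf{be}&\mathsf{all}\\
\mathsf{be}&\emptyset&\mathsf b&\mathsf{be}&\mathsf{all}\\
\mathsf{all}&\emptyset&\emptyset&\emptyset&\mathsf{all}
\end{array}
$$

Comparison with Definition 4 shows that $R(X,Y)=\{s:X\circ s\subseteq Y\}$. The table condition therefore gives $S_{jl}\subseteq R(S_{ij},S_{il})$, so $\le_{H_i}$ contains $T[G]$.

Since $\mathsf e\in S_{ii}$, we also have $R(S_{ii},S_{il})\subseteq S_{il}$. Thus the two relations agree on pairs whose first member satisfies $\theta_i$. It follows that $H_1\parallel\dots\parallel H_k$ induces $T[G]$, using $k(|G|+3)$ nodes.

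For a general tame table, form $T^+$ and $T^-$ by replacing each label $S$ with $S\circ\mathsf{be}$ and $S\circ\mathsf{we}$ respectively. These are tables, because composition is commutative and associative and $\mathsf{be},\mathsf{we}$ are idempotent. Each of the seven tame labels satisfies

$$S=(S\circ\mathsf{be})\cap(S\circ\mathsf{we}),$$

so $T[G]=T^+[G]\cap T^-[G]$. The first construction applies to $T^+$. It applies to $T^-$ after exchanging $\mathsf b$ with $\mathsf w$ and negating the nodes of $G$. The disjoint union of the two results induces $T[G]$. ∎

For a layered table, a single copy of $G$ suffices.

**Proposition 13.** Let $P$ be infinite and $T$ layered, with $k$ cells. Then $T[G]$ is induced by a graph of size at most $|G|+3k$.

*Proof.* Consider a block with no arc carrying $\mathsf{all}$. Its diagonal labels are $\mathsf{be}$ or $\mathsf{we}$. Since $\mathsf b\circ\mathsf w=\mathsf{all}$, a live $S_{ij}$ containing $\mathsf b$ forces $S_{ii}=S_{jj}=\mathsf{be}$. Likewise, one containing $\mathsf w$ forces both to be $\mathsf{we}$.

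By connectedness, the nonempty labels of the block all lie in $\{\mathsf b,\mathsf{be}\}$ or all lie in $\{\mathsf w,\mathsf{we}\}$. Let $\alpha$ and $\beta$ be the disjunctions of the cells in blocks of these two kinds. Obtain $G^*$ by replacing each node $\xi$ with $(\alpha\wedge\xi)\vee(\beta\wedge\neg\xi)$.

The relations "$S_{ij}\ne\emptyset$", "$j$ is reachable from $i$" and "$\mathsf e\in S_{ij}$" are preorders on cells. By Fact 3(5), they are induced by graphs $N,C,E$ respectively, each of size at most $k$. Put

$$H=N\parallel(C;G^*;E).$$

Let $x\vDash\theta_i$ and $y\vDash\theta_j$. If $S_{ij}=\emptyset$, then $N$ excludes $x\le_H y$. Otherwise $x\le_N y$, and there are three cases.

- If $i,j$ lie in different blocks, then $S_{ij}=\mathsf{all}$ and $x<_C y$. Hence $x\le_H y$.
- If they share a block and $S_{ij}=\mathsf{all}$, then $x,y$ agree on $C$ and $G^*$, and $x\le_E y$. Hence $x\le_H y$.
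- If $S_{ij}$ is live, then $x,y$ agree on $C$. In an $\alpha$-block, $x\le_H y$ iff $x<_G y$, or $x\sim_G y$ and $\mathsf e\in S_{ij}$. In a $\beta$-block, the same holds with $y<_G x$ in place of $x<_G y$.

In every case $\le_H$ agrees with $T[G]$. ∎

## Negative Results

Souza, Moreira and Vieira (2019) proved that no relevant transformation satisfies both Faith and the following postulate of Boutilier (1993).

- **(CB)** If $x,y\notin\mathrm{Min}_\le[\![\varphi]\!]$, then $x\le'y$ iff $x\le y$.

Each of the two is already very restrictive alone. We also consider the semantic condition for AGM contraction by $\varphi$.

- **(Con)** $\mathrm{Min}_{\le'}W=\mathrm{Min}_\le W\cup\mathrm{Min}_\le[\![\neg\varphi]\!]$.

**Corollary 14.** Let $\dagger$ be relevant and fix $\varphi$.

1. Faith implies Rec. Faith and DP-2 together imply that the strict order is that of lexicographic revision.
2. If $\varphi$ has at least three valuations, CB holds iff $\dagger(G,\varphi)$ is equivalent to $G$ for all $G$.
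3. If $\varphi$ is contingent and has at least two valuations, $\dagger$ cannot both satisfy Con and keep total models total. Without the totality requirement, $T(\emptyset,\mathsf b)$ satisfies Con.

*Proof.* Item (1) follows from Theorem 8.

For (2), take distinct $x,y$ in any state, and place a third valuation satisfying $\varphi$ strictly below both. CB applies to $x,y$, so $L(x,y)=\mathsf{be}$. The converse is immediate.

For (3), take $x_1<x_2<y$ with $x_1,x_2\vDash\varphi$ and $y\nvDash\varphi$. On the two-world submodels, Con and totality give $x_1\sim'y$, $x_2\sim'y$ and $x_1<'x_2$. By Proposition 5, these hold together in the three-world model, contradicting transitivity.

Under $T(\emptyset,\mathsf b)$, a $\varphi$-world keeps all its strict predecessors. A $\neg\varphi$-world keeps exactly those satisfying $\neg\varphi$. No strict predecessors are added, so Con holds. ∎

The remaining results concern size. They hold however complicated the formulas at the nodes may be. The first uses the standard example of Dushnik and Miller (1941).

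**Fact 15.** Suppose that valuations $x_\sigma,y_\sigma$, indexed by $\sigma\in X$, satisfy $x_\sigma\le_H y_\rho$ iff $\sigma\ne\rho$. Then $|H|\ge|X|$.

*Proof.* Choose a witness against each $x_\sigma\le_H y_\sigma$. Suppose that $\xi$ serves for two indices $\sigma\ne\rho$, and let $I$ be the initial subgraph of its predecessors. Then

$$x_\sigma\le_I y_\rho\sim_I x_\rho\le_I y_\sigma\sim_I x_\sigma.$$

So $x_\sigma$ and $y_\rho$ agree on $I$. This makes $\xi$ a witness against $x_\sigma\le_H y_\rho$, a contradiction. ∎

This separates the fifth Darwiche–Pearl policy from the other four, which add at most one node per step.

**Proposition 16.** Let $P$ contain $q,p_1,\dots,p_m$. Under unopposed promotion, some sequence of $3m+2$ literals takes the empty graph to an order that requires at least $2^m$ nodes.

*Proof.* Revise by

$$\neg q,\quad p_1,p_1,\neg p_1,\quad\dots,\quad p_m,p_m,\neg p_m,\quad q.$$

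An input on which $x,y$ agree leaves their state unchanged. An input true only at $x$ sends $\mathsf w$ to $\mathsf u$ and every other state to $\mathsf b$. An input true only at $y$ acts symmetrically. Hence the three inputs $p_i,p_i,\neg p_i$ leave any pair that disagrees on $p_i$ in state $\mathsf u$.

For each assignment $\sigma$ to $p_1,\dots,p_m$, take extensions $x_\sigma\vDash q$ and $y_\sigma\vDash\neg q$. After the first input, every pair $(x_\sigma,y_\rho)$ has state $\mathsf w$. Just before the last input, its state is $\mathsf w$ if $\sigma=\rho$, and $\mathsf u$ otherwise. The last input changes these to $\mathsf u$ and $\mathsf b$ respectively. Fact 15 now applies. ∎

Even a tame table may force a multiplicative cost.

**Proposition 17.** Let $P$ be infinite. Let $T$ be tame and not layered, with no label equal to $\mathsf e$. There is $\varepsilon>0$ such that, for all large $n$, some graph $G$ of size $n$ has the property that $T[G]$ requires at least $(1+\varepsilon)n$ nodes.

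*Proof.* Let $G=p_1;\dots;p_n$, using symbols absent from the cells. It orders their assignments linearly. Number these assignments $0,\dots,2^n-1$, starting from the best. Let $\langle i,a\rangle$ be a valuation in $\theta_i$ extending assignment $a$. Let $H$ be a smallest graph inducing $T[G]$, and put $t=|H|$. Proposition 12 gives $t=O(n)$.

Since $T$ is not layered, there is a closed walk $i_0,\dots,i_r=i_0$ that uses a backward arc and whose last arc carries $\mathsf{all}$. Put $d_0=0$. For $h\le r-2$, put $d_{h+1}=d_h+1$ if the label carried by $i_h\to i_{h+1}$ contains $\mathsf b$. Otherwise that label contains $\mathsf w$, and we put $d_{h+1}=d_h-1$.

Let $U$ be the set of even numbers $a$ with $r\le a<2^n-r$. For $a\in U$ and $h<r$, put $z_h(a)=\langle i_h,a+d_h\rangle$. We have three properties.

- **(a)** At a forward arc with $h\le r-2$, $z_h(a)\le_H z_{h+1}(a)$.
- **(b)** For all $a,a'\in U$, $z_{r-1}(a)\le_H z_0(a')$.
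- **(c)** At a backward arc, $z_{h+1}(a)\not\le_H z_h(a)$. For $a\ne a'$, however, either $z_{h+1}(a)\le_H z_h(a')$ or $z_{h+1}(a')\le_H z_h(a)$.

Properties (a) and (b) follow from the choice of the $d_h$ and of the last arc. Property (c) holds because the label contains exactly one of $\mathsf b,\mathsf w$, and $|a-a'|\ge2$.

For each backward arc $h$ and each $a$, choose a witness against $z_{h+1}(a)\le_H z_h(a)$. These choices are independent of $a$ on some $U'\subseteq U$ with $|U'|\ge|U|/t^r$. Thus

$$\lambda:=\log_2|U'|\ge n-O(\log n).$$

Let $I_h$ consist of the predecessors of the witness chosen for $h$. For $a\in U'$, the valuations $z_h(a)$ and $z_{h+1}(a)$ agree on $I_h$. Different members of $U'$ give different truth patterns on $I_h$. Otherwise the same node would be a witness against both alternatives in (c). Hence $|I_h|\ge\lambda$.

The intersection $I$ of the $I_h$ is initial and omits at most $r(t-\lambda)$ nodes. By (a), (b) and the agreement at backward arcs,

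$$z_0(a)\le_I z_1(a)\le_I\dots\le_I z_{r-1}(a)\le_I z_0(a')\qquad(a,a'\in U').$$

All these valuations therefore agree on $I$. Yet for a backward arc $h$, the nodes of $H$ distinguish the $2^\lambda$ valuations $z_h(a)$. So at least $\lambda$ nodes lie outside $I$.

We obtain $\lambda\le r(t-\lambda)$, and hence $t\ge(1+1/r)n-O(\log n)$. Any positive $\varepsilon<1/r$ will do. ∎

The constructions of the previous section thus cover exactly the additive and linear cases. Let $s_T(n)$ be the maximum, over graphs $G$ of size at most $n$, of the least size of a graph inducing $T[G]$.

**Theorem 18.** Let $P$ be infinite and let $T$ have $k$ cells. For all sufficiently large $n$:

1. If $T$ is layered, then $s_T(n)\le n+3k$.
2. If $T$ is tame and not layered, then $n+\tfrac12\log_2 n\le s_T(n)\le2k(n+3)$.
3. If $T$ is not tame, then $\binom{n-2}{\lfloor(n-2)/2\rfloor}\le s_T(n)\le k2^n$.

In particular, $s_T(n)\le n+O(1)$ iff $T$ is layered. Also, $s_T$ is polynomially bounded iff it is linearly bounded, iff $T$ is tame.

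*Proof.* The upper bounds are Propositions 13 and 12 and Theorem 7.

For the lower bound in (2), Proposition 17 leaves only the case where some $S_{ij}=\mathsf e$. Then $S_{ii}\circ\mathsf e\subseteq\mathsf e$, so $S_{ii}=\mathsf e$. With $G$ as in that proposition, the $2^n$ valuations $\langle i,a\rangle$ are pairwise unrelated in $T[G]$.

In any graph of size $t$ inducing $T[G]$, their sets of true nodes are then incomparable under inclusion. Sperner's theorem (1928) bounds such a family by $\binom{t}{\lfloor t/2\rfloor}\le2^t/\sqrt t$. This gives $t\ge n+\frac12\log_2n$.

For (3), take a label $S_{ij}$ outside the list in Definition 11. It omits some state $s$, and it contains either $\mathsf u$ or both $\mathsf b$ and $\mathsf w$. Choose symbols $p_1,\dots,p_{n-2},q,r$ absent from the cells. Put

$$G=G_0;(q\parallel r),\qquad
G_0=\begin{cases}p_1\parallel\dots\parallel p_{n-2}&\text{if }\mathsf u\in S_{ij},\\ p_1;\dots;p_{n-2}&\text{otherwise.}\end{cases}$$

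Let $X$ be the set of assignments making exactly $\lfloor(n-2)/2\rfloor$ of the symbols $p_h$ true. Extend each $\sigma\in X$ to $x_\sigma\vDash\theta_i$ and $y_\sigma\vDash\theta_j$, choosing the values of $q,r$ so that $(x_\sigma,y_\sigma)$ has state $s$ under $G$.

For $\sigma\ne\rho$, the state of $(x_\sigma,y_\rho)$ is $\mathsf u$ in the first case, and $\mathsf b$ or $\mathsf w$ in the second. Either way it belongs to $S_{ij}$. Fact 15 gives the bound. ∎

All three cases occur. The first four policies of Theorem 10 are layered, and the fifth is not tame. For the middle case, take three cells with $S_{13}=\mathsf{all}$, with $S_{12}$, $S_{23}$ and the diagonal equal to $\mathsf{be}$, and with the other labels empty.

## Related Work

The framework and the problem come from Souza, Moreira and Vieira (2019). Their impossibility proof already compares a model with one of its submodels, which is the idea behind Proposition 5. Souza et al. (2016) had shown that particular contraction operators cannot be represented.

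The closest later work is that of Souza and Moreira (2019). Their criterion for relevance, over finitely many symbols, quantifies over pairs of graphs and formulas. Theorem 7 describes all the transformations meeting it, and also covers infinitely many symbols. They further recover natural revision by adding to each graph a formula that fixes the set of possible worlds. Our results concern ordinary P-graphs and do not apply to these grounded graphs.

The first part of Proposition 5 is a form of Arrow's independence of irrelevant alternatives. Wilson (1972) and Mossel and Tamuz (2012) analyse independent aggregation rules for total orders. In belief revision, Glaister (1998) uses independence to characterise lexicographic revision. Chandler and Booth (2019) observe that, on total preorders, independence and the AGM postulates force Rec, and hence lexicographic revision under DP-1 and DP-2. Corollary 14(1) is the P-graph counterpart of their observation. Our classification assumes neither totality nor Faith, and the exponential policies all produce partial orders.

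Andréka, Ryan and Schobbens (2002) characterise prioritised combinations of arbitrary preferences through Arrow-style conditions that include unanimity. Tables need not satisfy unanimity, and they may treat different cells differently. A table over infinitely many symbols can be viewed as a generalised metric space in the sense of Lawvere (1973). The use of $R(X,Y)$ in Proposition 12 adapts the Yoneda embedding from that setting.

Liberatore (2023) compares the compactness of several representations of total preorders. Theorem 18 instead fixes the representation and compares the operators acting on it.

## Conclusion

For finite P-graphs over at least two symbols, every relevant transformation is described at each input by a finite table. The Darwiche–Pearl postulates, Rec, Ind and Faith correspond exactly to conditions on its labels. At a contingent input, the Darwiche–Pearl postulates leave five policies: ignoring the input, adding it in one of three positions, or unopposed promotion.

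With infinitely many symbols, the table also determines whether one change has additive, linear or exponential cost in nodes. We have not determined the exact growth constant for tame tables that are not layered, nor their cost under long sequences of changes.
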